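# A Short Proof of the Bayes Optimality of Static Restart Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Streeter's theorem that repeating the stopping rule with the best ratio of success probability to expected cost minimizes the expected time to success, even among policies that may suspend and resume runs. The proof rests on one observation: when all seeds but one are held fixed, a policy is already a stopping rule for the remaining seed. It uses no auxiliary lemma, recurrence, or index theorem, and it applies to arbitrary measurable observation spaces.

## 1 Introduction

A randomized algorithm often shows early signs of whether a run will go well. A neural network reports its validation accuracy after each epoch, and a SAT solver exposes statistics of its search. A user who needs one successful run can use these signs to decide whether to continue, to start afresh, or to return to a run that was paused earlier.

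Streeter (2019, Theorem 1) showed that the third option is never needed when runs are independent and their distribution is known. His proof uses three lemmas. The first solves a recurrence for the cost of a restart policy. The second builds a randomized stopping rule for each seed out of conditional probabilities, and appeals to an induction to show that this rule reproduces the distribution of the policy's observations. The third sums over seeds.

In this work we keep the sum over seeds and remove the other two steps. The result is a two-paragraph proof (§3.2) that needs only independence and linearity of expectation. The theorem takes for granted that a best stopping rule exists. As a supplement, Appendix A shows that one always does.

## 2 Related Work

The theorem, the model, and the accounting of cost and success seed by seed are due to Streeter (2019). The theorem extends the result of Luby et al. (1993) that a fixed restart threshold is optimal when a run reveals nothing until it terminates. Ashur and Har-Peled (2025) give a recent account of that case.

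Outside the restart literature, the closest argument is Weber's (1992) proof of the index theorem of Gittins (1979). Weber charges each arm a price at which no way of playing it is profitable. Our lower bound uses this idea with one constant price. Dumitriu et al. (2003) prove an index theorem for the time until one of several Markov chains reaches a target, and Scully and Terenin (2025) treat a more general selection problem by dynamic programming.

Results saying that abandoned alternatives need not be revisited also appear in sequential testing (Schmit et al., 2018; Katehakis et al., 2026). The latter paper uses a vanishing-discount limit of Gittins indices for one objective and an additive superharmonic function for another.

Finally, treating the other arms as external randomness is a standard device in bandit theory. Bae (2026) uses a decoupling of this kind to divide restarts among instances. Our contribution is to show that this device suffices for both halves of Streeter's theorem.

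## 3 Theoretical Results

We first recall the model, then prove the theorem, and then compare the proof with earlier ones.

### 3.1 Problem Definition

We use Streeter's model and notation.

- The *seeds* $x_1,x_2,\ldots$ are independent draws from a distribution $\mathcal D$.
- Seed $x$ yields the *observations* $g(x,1),g(x,2),\ldots$, which lie in a set $\mathcal O$. They are revealed in order, at a cost of one each.
- A distinguished observation $\star\in\mathcal O$ signals *success*.

All sets and maps, including the policies below, are assumed measurable. For a policy $\pi$, let $C_\star(\pi)$ be the number of observations up to and including the first $\star$, or $\infty$ if there is none. We wish to minimize $c_\star(\pi)=\mathbb E[C_\star(\pi)]$.

#### 3.1.1 Types of Policies

**Definition 1.** A **stopping rule** $\tau$ controls a run on a single seed. After seeing $o_1,\ldots,o_t$, where $t\ge1$, it ends the run with probability $\tau(o_1,\ldots,o_t)$. The rule is *deterministic* if it takes only the values 0 and 1.

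**Definition 2.** The **static restart policy** $\pi_{\rm static}(\tau)$ performs independent runs of $\tau$ on $x_1,x_2,\ldots$ in turn.

**Definition 3.** A **run-switching policy** selects an index $j$ at each step, as a function of the observations so far, and receives the next observation of seed $x_j$.

### 3.2 Optimal Policies

For a stopping rule $\tau$ run on a seed drawn from $\mathcal D$, write

- $q(\tau)$ for the probability that the run contains $\star$, and
- $c(\tau)\in[1,\infty]$ for the expected length of the run.

Let $r^*\in[0,1]$ be the supremum of $q(\tau)/c(\tau)$ over all stopping rules. We allow endless runs. Forbidding them would not change $r^*$, because cutting a rule off at time $n$ does not raise its cost, and its success probability tends to $q(\tau)$ as $n\to\infty$.

**Theorem 1** (Streeter, 2019). *Let $\tau^*$ maximize $q(\tau)/c(\tau)$ over all possibly randomized stopping rules, and let $\pi^*=\pi_{\rm static}(\tau^*)$. Then $c_\star(\pi^*)\le c_\star(\pi)$ for every run-switching policy $\pi$.*

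The idea is that under $\pi^*$, each unit of expected cost spent on a seed buys at least $r^*$ of success probability, while under $\pi$ it buys at most $r^*$.

*Proof.* If $r^*=0$, every rule of fixed length has $q=0$, so almost surely no seed ever yields $\star$ and all policies have infinite cost. Assume $r^*>0$.

Halt each policy at its first $\star$. Let $N_j$ be the number of observations it takes from seed $j$, and let $S_j$ be the event that one of them is $\star$. For either policy,

$$
c_\star=\sum_j\mathbb E[N_j],\qquad \mathbb P[\text{success}]=\sum_j\mathbb P[S_j]. \tag{1}
$$

*The policy $\pi^*$.* Condition on the runs before run $j$. They determine whether seed $j$ is reached. If it is not, then $N_j=0$ and $S_j$ fails. If it is, then $S_j$ has conditional probability $q(\tau^*)=r^*c(\tau^*)$, and $N_j$ has conditional mean at most $c(\tau^*)$, since halting can only shorten the run. Averaging gives $r^*\,\mathbb E[N_j]\le\mathbb P[S_j]$. By (1),

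$$
r^*c_\star(\pi^*)\le 1. \tag{2}
$$

*The policy $\pi$.* Fix all seeds except $x_j$. They determine whether seed $j$ is reached, since $x_j$ has no effect until then. If it is not, then again $N_j=0$ and $S_j$ fails. If it is, then what $\pi$ sees of $x_j$ is exactly a run of the following deterministic stopping rule $\tau$:

> After $o_1,\ldots,o_t$, continue if and only if $\pi$, run with the fixed seeds and given $o_1,\ldots,o_t$ as the first $t$ observations of seed $j$, requests observation $t+1$ of seed $j$ before halting.

By independence $x_j$ still has distribution $\mathcal D$. So $S_j$ has conditional probability $q(\tau)\le r^*c(\tau)$, and $N_j$ has conditional mean $c(\tau)$. Averaging gives $\mathbb P[S_j]\le r^*\,\mathbb E[N_j]$. Either $\pi$ succeeds with probability one or $c_\star(\pi)=\infty$, so by (1),

$$
1\le r^*c_\star(\pi). \tag{3}
$$

Inequalities (2) and (3) prove the theorem. ∎

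The averaging is Tonelli's theorem on a product space. The displayed rule is measurable because its condition is a countable union, over the step at which the request is made, of measurable conditions. Thus $\mathcal O$ need not be discrete and runs need not be bounded.

The same proof covers three extensions.

**Randomized policies.** If $\pi$ is randomized, fix its coins along with the other seeds. In particular (3) applies to $\pi^*$, so $c_\star(\pi^*)=1/r^*$.

**Approximately optimal rules.** The proof of (2) applies to any rule $\tau$ of positive ratio, with that ratio in place of $r^*$. If the ratio is at least $r^*/(1+\epsilon)$, then $\pi_{\rm static}(\tau)$ is within a factor $1+\epsilon$ of optimal. This is the guarantee needed for Streeter's binary search algorithm.

**General costs.** Suppose each observation is revealed together with a positive cost depending on $x$ and $t$, and that never succeeding counts as infinite cost. Let $N_j$ and $c(\tau)$ measure cost instead of length. We require that a run of $\tau^*$ ends almost surely, which is automatic when $r^*>0$ and endless runs have infinite cost. For $r^*>0$, both $\pi^*$ and every policy of finite expected cost then succeed almost surely. Hence (1) holds for them, and the rest of the proof is unchanged.

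### 3.3 Relationship to Earlier Proofs

**The lower bound.** Streeter's Lemma 2 seeks a single rule for seed $j$ whose run has the same distribution as the policy's record $L_j$ of that seed. The rule continues after a sequence $o$ with probability

$$
\mathbb P\big[\,|L_j|>|o| \;\big|\; o\text{ is a prefix of }L_j\,\big].
$$

The equality of distributions is left to an induction that is not written out.

That induction carries the weight of the lower bound, since it is the only step there that uses independence. To see that it is not a formality, let $x_1$ be a fair bit and let $x_2=1-x_1$, where a seed equal to 1 succeeds at once and a seed equal to 0 never does. Then $1/r^*=2$, yet trying each seed once has expected cost $3/2$.

To complete the induction, one factors the probability that $o$ is a prefix of $L_j$ into the probability that the seed produces $o$ and the probability that the policy, when fed $o$, asks for all of it. This factorization already contains the observation that we use. One must then identify the continuation probabilities as ratios and match the two distributions, using regular conditional probabilities if the observations are continuous. The construction amounts to converting a mixed strategy into a behavioral one, as in Kuhn (1953).

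Our proof omits this conversion. The inequality $q\le r^*c$ is linear, so it can be applied before averaging, and the rule is free to depend on the other seeds.

**The upper bound.** Streeter's Lemma 1 obtains $c_\star(\pi_{\rm static}(\tau))=c(\tau)/q(\tau)$ by cancelling a term in a recurrence. This calls for two routine checks: the expected cost must be finite, and $\tau$ must stop at its first success. (If every observation is $\star$ and $\tau$ always takes two, the two sides are 1 and 2.) Neither check is needed for (2), which only adds inequalities between nonnegative terms.

**Index arguments.** A proof through Gittins indices must define an index at every state, prove the index theorem, allow infinitely many arms, and identify the index policy with $\pi^*$. That work solves a more general problem, in which arms may start in different states. In Theorem 1 all seeds start alike, and the single number $r^*$ is enough.

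## 4 Conclusions

We have proved the optimality of static restart policies directly from the definitions. The argument has three steps:

- Under the best restart policy, each seed returns at least $r^*$ of success probability per unit of expected cost.
- With the other seeds fixed, any policy is a stopping rule for the remaining seed, so no seed returns more than $r^*$.
- Summing over seeds gives $r^*c_\star(\pi^*)\le1\le r^*c_\star(\pi)$.

## References

Ashur, S. and Har-Peled, S. Quickly avoiding a random catastrophe. arXiv:2503.04633, 2025.

Bae, J. Allocating restarts across instances: The no-information ceiling and the value of knowing the optimum. arXiv:2612.07517, 2026.

Chow, Y. S., Robbins, H., and Siegmund, D. *Great Expectations: The Theory of Optimal Stopping*. Houghton Mifflin, 1971.

Dumitriu, I., Tetali, P., and Winkler, P. On playing golf with two balls. *SIAM Journal on Discrete Mathematics*, 16(4):604–615, 2003.

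Gittins, J. C. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society, Series B*, 41(2):148–177, 1979.

Katehakis, M. N., Ross, S. M., and Zhao, T. Finding a population having the better distribution: Theory and sequential search. arXiv:2612.41060, 2026.

Kuhn, H. W. Extensive games and the problem of information. In *Contributions to the Theory of Games II*, pp. 193–216. Princeton University Press, 1953.

Luby, M., Sinclair, A., and Zuckerman, D. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, 47(4):173–180, 1993.

Schmit, S., Shah, V., and Johari, R. Optimal testing in the experiment-rich regime. arXiv:1805.11754, 2018.

Scully, Z. and Terenin, A. The Gittins index: A design principle for decision-making under uncertainty. arXiv:2506.10872, 2025.

Streeter, M. Bayes optimal early stopping policies for black-box optimization. arXiv:1902.08285, 2019.

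Weber, R. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2(4):1024–1033, 1992.

## Appendix A

Theorem 1, like the original statement, starts from a maximizer $\tau^*$. We show here that one exists in the model of §3.1. This fact is not used in §3.2. Existence results of this type are classical in optimal stopping (Chow et al., 1971), and we give a direct argument based on the familiar exchange of a minimum and a maximum.

**Proposition 1.** *Some deterministic stopping rule has ratio $r^*$.*

*Proof.* If $r^*=0$, any rule will do, so assume $r^*>0$. Identify a deterministic rule with its run length $T\ge1$, which is a stopping time for the observations. When $c(T)<\infty$, put

$$
d(T)=r^*c(T)-q(T)\ge0 .
$$

Fixing the coins of a randomized rule makes it deterministic, so the supremum of the ratio over deterministic rules is also $r^*$. A rule of ratio $r>0$ has $d(T)=q(T)(r^*/r-1)\le r^*/r-1$. We can therefore choose rules $T_k$ of finite cost with $d(T_k)\le2^{-k}$.

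For each seed, $\min(T,T')$ and $\max(T,T')$ are the numbers $T$ and $T'$ in some order. Both are stopping times, so

$$
d(\min(T,T'))=d(T)+d(T')-d(\max(T,T'))\le d(T)+d(T').
$$

Hence $d(\min_{n\le k\le m}T_k)\le2^{1-n}$. As $m$ grows, these integer-valued minima are bounded by $T_n$ and, for almost every seed, eventually equal $U_n=\inf_{k\ge n}T_k$. Dominated convergence gives $d(U_n)\le2^{1-n}$.

The stopping times $U_n$ increase to a stopping time $U\ge1$, and

$$
r^*c(U_n)\le q(U_n)+2^{1-n}\le q(U)+2^{1-n}.
$$

By monotone convergence, $r^*c(U)\le q(U)\le1$. Thus $U$ has finite expected cost and ratio $r^*$. ∎
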